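# A UNIVERSAL INDEX FOR RANK FUSION AND SET RETRIEVAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank fusion and set retrieval score an item by its distances to many points, often in several embeddings, and combine these distances nonlinearly. Nearest neighbor indices are built for one distance to one point. We show that the general task can be solved with the same space and time exponents. Given a set of query points, our index returns a small pool of items. Every item outside the pool has several twins inside it, whose distances to *all* query points in *all* embeddings agree with its own up to a factor $c$. For every $c>1$, the index attains the entire space–time trade-off of optimal data-dependent hashing for a single $c$-approximate Euclidean nearest neighbor. On $N$ items, it handles $N^{\Omega(1)}$ query points in a constant number of embeddings, or polylogarithmically many in $\Omega(\log N/\log\log N)$ embeddings. The objective may be chosen after the pool is returned. We obtain a provably sublinear index for restricted-support Wasserstein barycenters, with no smallness assumption on the transport costs. We also answer an open question of Kaplan and Tenenbaum on minimizing the largest distance to a query set.

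## 1 INTRODUCTION

A retrieval system seldom ranks by one distance. It fuses several encoders, serves several query vectors, or selects $k$ items that must be useful together. Anonymous (2027) combines fusion and selection in the restricted-support Wasserstein barycenter (RSWB) problem. Each ranker becomes a distribution, and the task is to choose $k$ items that support a good barycenter. That paper asks how to optimize such an objective without scanning the corpus. Its method, WBFusion, learns a dot product that imitates the greedy marginal gain.

**Limitations of prior work and the challenge** The index guarantees for WBFusion (its Theorems 6 and 7) assume that all transport costs agree up to $O(\epsilon)$. Under that assumption every support of size $k$ is already within $O(\epsilon)$ of optimal. No bound on query time is proved.

Much simpler objectives are also difficult. Fusing $B$ independent ranked lists by their worst score takes $\Theta(N^{1-1/B})$ list accesses (Fagin, 1999). For the item minimizing the largest distance to a query set, Kaplan and Tenenbaum (2020) handle two query points and $c>3/(2\sqrt2)$, and leave larger sets open. In both cases, most of the corpus may be close to each query point while only one item is close to all of them.

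### 1.1 CONTRIBUTIONS

**One index for all distance-based objectives** We retrieve a pool that represents the distance profile of every corpus item. The exponents are those of Andoni et al. (2017) for one nearest neighbor. They do not depend on the number of query points, embeddings or selected items (Theorem 4).

**A barycenter index** One query replaces the corpus by a pool whose size bound does not involve $N$. The pool contains a near-optimal support. For every partial support, it also contains an item whose marginal gain is within an explicit factor of the best (Theorem 9).

**Matching limits** The trade-off is optimal for hashing-based indices already with one query point. The size of the pool is optimal up to a constant in the exponent (Proposition 7).

## 2 PRELIMINARIES

**Notations** The corpus is $D=[N]$ with $N\ge3$. Item $s$ has $V$ embeddings, or *views*, $x_s^1,\dots,x_s^V\in\mathbb R^d$. These may come from different encoders or be the vectors of a multi-vector document. Norms are Euclidean. We ignore views in which all items coincide.

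Let $\underline d_v$ be the least nonzero distance between items in view $v$. Let $\Phi$ be the largest ratio, over views, of the diameter to $\underline d_v$, and put $\Lambda=1+\lceil\log_2\Phi\rceil$. An *anchor* is a pair $(v,y)$ of a view and a point $y\in\mathbb R^d$. A query is a set $Y$ of at most $m$ anchors. We use a real RAM with rounding and random sampling.

**Definition 1 (Twin).** Item $t$ is a *$c$-twin* of item $s$ if
$$c^{-1}\|x_s^v-y\|\le\|x_t^v-y\|\le c\,\|x_s^v-y\|\qquad\text{for all }(v,y)\in Y.$$

**Definition 2 (Pool).** A set $Q\subseteq D$ is a *$(c,k)$-pool* if every $s\notin Q$ has at least $k$ distinct $c$-twins in $Q$.

**Definition 3 (RSWB objective; Anonymous, 2027).** Let $\mu_1,\dots,\mu_B$ be finitely supported distributions on anchors, with weights $\beta_r>0$ summing to one. Let $\lambda,\tau\ge0$. For an anchor $y$ in view $v$, put $C[s,y]=\|x_s^v-y\|$, and let $\delta$ bound all these costs. A *plan on $S\neq\emptyset$* consists of nonnegative matrices $\pi_1,\dots,\pi_B$ with column sums $\mu_1,\dots,\mu_B$ and common row sums $\nu$ supported in $S$. Define
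$$\Psi(\pi)=\sum_r\beta_r\sum_{s,y}\pi_r[s,y]\Big(C[s,y]+\lambda(\ln\pi_r[s,y]-1)\Big)+\tau\sum_s\nu[s]\ln\nu[s].$$
Then $F(S)=-\min\Psi(\pi)$ over plans on $S$, and $F(s\mid S)=F(S\cup\{s\})-F(S)$.

WBFusion uses $V=1$ and anchors at corpus points. There $\delta$ can be taken to be its cost oscillation.

## 3 PROPOSED APPROACH

**Goal** We want to compute a pool in sublinear time, without knowing which objective it will serve.

**Overview** The index is a collection of trees, based on four steps.

1. At each node, remove the items that form a dense cluster in any view, and recenter those clusters.
2. The remaining items are weakly correlated in every view. Store a few as representatives.
3. Show that each remaining item either has twins among the representatives or is strongly correlated with one anchor in one view. In the second case a Gaussian filter follows it to the next level.
4. Thin out the representatives collected by the query.

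The anchor and view in step 3 may change from node to node. Trying all of them only multiplies the branching by about $m$, which is why the exponents do not change.

### 3.1 MAIN RESULT

**Theorem 4 (Universal index).** Fix $c>1$ and $\rho_q,\rho_u>0$ with
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}>\sqrt{2c^2-1}.\tag{1}$$
There are constants $\kappa,A>0$ such that the following holds whenever
$$(2kmV\Lambda\ln N)^V\le N^{\kappa}.\tag{2}$$
One can build a randomized index in expected time and space $O(dN^{1+\rho_u})$. For each fixed query of at most $m$ anchors, it returns at most $k(2m\Lambda)^{AV}$ items in expected time $O(dN^{\rho_q})$. With probability at least $1-1/N$, these items form a $(c,k)$-pool.

For example, (1) allows any $\rho_q=\rho_u>1/(2c^2-1)$. It also allows arbitrarily small $\rho_u$ with $\rho_q=1-(1-c^{-2})^2<1$. For constant $V$, condition (2) lets $k$, $m$ and $\Lambda$ be small powers of $N$. If they are polylogarithmic, $V$ may be a small multiple of $\log N/\log\log N$.

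### 3.2 BUILDING THE INDEX

**Challenges** A natural approach is to concatenate the views and search with various weights. Consider one anchor per view, and a target at distance $1$ from each. For every view, add many decoys at squared distance $V-1$ in that view and $0$ in the others. Under any weights, some of these decoys have a smaller weighted sum of squared distances than the target. Yet their largest distance is $\sqrt{V-1}$. The index must therefore find items that no weighted sum prefers.

**Parameters** Appendix C.1 fixes constants $c_1\in(1,c)$, $\alpha\in(0,1)$, $R\ge1$, $\theta>0$, small $\sigma,\xi>0$, and an integer $K_0$. Put
$$K=K_0V,\qquad T=N^{1/((1-\sigma)K)},\qquad n_\ell=NT^{-(1-\sigma)\ell},\qquad\eta=\sqrt{2\ln T},\qquad L=24/\sigma.$$
Thus $n_0=N$, $n_K=1$ and $n_{\ell+1}=T^\sigma n_\ell/T$.

**Trees** The *scales* of view $v$ are the numbers $2^i\underline d_v$ for $0\le i<\Lambda$. The largest is at least the diameter of the view. We build one tree for each vector of scales $(a_1,\dots,a_V)$.

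A node has a level $\ell$ and a nonempty set $P\subseteq D$ with $|P|\le n_\ell$. Each view is either *unplaced* or has a ball, with center $h_v$ and radius $b_v$, containing $x_s^v$ for all $s\in P$. A view with a ball is *active* if $b_v>\xi a_v$ and *finished* otherwise. The root has $P=D$, level $0$, and all views unplaced.

A *ball child* keeps the level and changes the ball of one view. A *level child* has level $\ell+1$ and keeps all balls. Empty children are omitted. Every node uses fresh randomness.

**Algorithm 1 (Indexing one node).**

**Leaf.** If $\ell=K$ or all views are finished, store $\min(k,|P|)$ items of $P$ as representatives.

**Placing node.** Otherwise, if some view is unplaced, let $v$ be the first one. Call $s,t$ *neighbors* if $\|x_s^v-x_t^v\|\le La_v$.

1. Draw $\lceil T^{1+\sigma}\rceil$ independent uniform pivots from $P$. For each pivot $t$, remove its remaining neighbors into a ball child with $h_v=x_t^v$ and $b_v=La_v$. Let $P'$ be what is left.
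2. Hash $P'$ into $\lceil T^{2\sigma}\rceil$ independent tables. A key consists of $\lceil\ln T\rceil$ independent values $\lfloor\sigma\langle g,x_s^v\rangle/(8a_v)+U\rfloor$, with $g$ standard Gaussian and $U$ uniform on $[0,1]$. Each bucket with at most $n_{\ell+1}$ items is a level child.

**Splitting node.** In the remaining case, do the following.

1. For each active $v$, remove the items with $\|x_s^v-h_v\|\le b_v\sqrt{1-\xi^2}$ into a ball child with the same center and this radius. Let $P_0$ be the rest.
2. For $s\in P_0$ and active $v$, put $u_s^v=(x_s^v-h_v)/\|x_s^v-h_v\|$. Call $s,t$ *neighbors in view $v$* if $\langle u_s^v,u_t^v\rangle\ge\xi$. Call them *neighbors* if this holds in some active view.
3. Draw $\lceil T^{1+\sigma}\rceil$ independent uniform pivots from $P_0$, if it is nonempty. For each pivot $t$ and active $v$, remove the remaining neighbors of $t$ in view $v$ into a ball child with center $h_v+\xi b_vu_t^v$ and radius $b_v\sqrt{1-\xi^2}$. Let $P'$ be what is left.
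4. If $|P'|\le n_{\ell+1}$, make $P'$ the only level child and stop.
5. Otherwise, greedily choose representatives in $P'$, no two of them neighbors. Stop at $\lceil T^\sigma\rceil$, or when none can be added.
6. Draw $\lceil T^{R^2+2\sigma}\rceil$ standard Gaussian vectors $g$. For each $g$ and active $v$, the set $\{s\in P':\langle g,u_s^v\rangle\ge\eta-1\}$ is a level child if it has at most $n_{\ell+1}$ items.

### 3.3 EFFICIENT RETRIEVAL

At a splitting node, the *direction* of an anchor $(v,y)$ in an active view is $w=(y-h_v)/\|y-h_v\|$. We set $w=0$ if $y=h_v$.

**Algorithm 2 (Retrieval).** Start at every root. At each visited node, collect its representatives and enter:

- all ball children;
- at a placing node for view $v$, the level children whose key equals that of an anchor in view $v$;
- at a splitting node, the child from step 4, or each child $(g,v)$ for which some anchor in view $v$ has $|\langle g,w\rangle|\ge\theta\eta-1$.

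Among the distinct items collected, keep at most $k$ with each signature of Lemma 6.

Call an internal node *sparse* if every item of $P'$ has at most $n_\ell/T$ neighbors in $P'$, counting itself. The pivots make a node sparse with high probability. The next lemma is the central step.

**Lemma 5 (Twins or progress).** Consider a sparse splitting node with $|P'|>n_{\ell+1}$, and an item $s\in P'$.

1. Suppose $|\langle u_s^v,w\rangle|<\alpha$ for every anchor in every active view. Then at least $k$ representatives are $c_1$-twins of $s$ with respect to all those anchors.
2. Otherwise, with probability at least $1-e^{-T^\sigma}$ over step 6, the query enters a level child containing $s$.

**Lemma 6 (Signatures).** Given $Y$, one can assign any item a signature in time $O(dm)$. There are at most $(2m\Lambda)^{AV}$ signatures, and items with equal signatures are $(c/c_1)$-twins.

**Limits** For $k=m=V=1$, a pool contains a $c$-approximate nearest neighbor of the anchor. The boundary of (1) is the trade-off of Andoni et al. (2017) for that problem, which they prove optimal in their list-of-points model of hashing. Some restriction like (2) is necessary in every model.

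**Proposition 7 (Pools can be large).** Let $n\ge2$ and $1\le j<(1-c^{-2})^{-2}$ be integers. There is a corpus with $N=n^{jV}$ and $\Phi=\sqrt j$, and a query with $m=jnV$, whose only $(c,1)$-pool is the whole corpus.

For $n\ge jV$ this pool has at least $m^{jV/2}$ items.

### 3.4 RANK FUSION AND BARYCENTERS

**Corollary 8 (Any monotone objective).** Suppose the cost of a list of $k$ distinct items is $f(M)$, where $M$ is the matrix of their distances to the anchors. Suppose $f\ge0$ is nondecreasing in each entry and $f(cM)\le c^pf(M)$. Then every $(c,k)$-pool contains a list whose cost is at most $c^p$ times the optimum over $D$.

One pool serves all such $f$. The following cases have $k=p=1$ and hold, subject to (2), for every $c>1$ with the exponents (1).

- **Fusion of dense rankers.** With one view and one anchor per encoder, $f$ may be any weighted maximum, median or $\ell_q$ mean of the distances.
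- **Query sets.** With $V=1$ and $f=\max$, we obtain a method for the problem left open by Kaplan and Tenenbaum (2020), for up to $N^{\Omega(1)}$ query points.
- **Short multi-vector items.** Make each query vector an anchor in every view. This covers the Chamfer, Hausdorff, earth mover's, discrete Fréchet and time warping distances. For the last two, Filtser et al. (2020) use space $N\cdot O(1/\epsilon)^{O(Vd)}$ at $c=1+\epsilon$. Our space exponent is independent of $V$ and $d$.

For unit vectors, passing to a twin changes each inner product by at most $2(c^2-1)$. Non-monotone Lipschitz fusion rules are therefore preserved up to an additive error.

**Theorem 9 (Barycenter index).** Let $k\le N$, let $Y$ be the union of the supports of $\mu_1,\dots,\mu_B$, and let $Q$ be a $(c,k)$-pool.

1. For each nonempty $S\subseteq D$ with $|S|\le k$, some $S'\subseteq Q$ of the same size satisfies
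$$F(S')\ge F(S)-(c-1)\,\mathrm{cost}(S).$$
Here $\mathrm{cost}(S)=\sum_r\beta_r\langle C,\pi_r\rangle\le\delta$ for an optimal plan on $S$. If $\lambda=\tau=0$, then $Q$ contains a $c$-approximate solution of RSWB.
2. Let $\lambda+\tau>0$ and $\omega=e^{-(c-1)\delta/(\lambda+\tau)}$. For every nonempty $S\subseteq D$ with $|S|<k$,
$$\max_{t\in Q\setminus S}F(t\mid S)\ge\omega\max_{s\in D\setminus S}F(s\mid S).$$
3. Suppose also that $\gamma\in(0,1]$ satisfies $\sum_{s\in U}F(s\mid S)\ge\gamma(F(S\cup U)-F(S))$ for all disjoint nonempty $S,U$ of size at most $k$. Let $F_k^*=\max_{|S|=k}F(S)$. Greedy selection within $Q$, started from a singleton $S_1$, gives
$$F_k^*-F(S_k)\le(1-\omega\gamma/k)^{k-1}\big(F_k^*-F(S_1)\big).$$

Taking $c=1+\epsilon(\lambda+\tau)/\delta$ gives $\omega=e^{-\epsilon}$, for any fixed ratio $\delta/(\lambda+\tau)$. A single index query serves all $k$ greedy steps. What remains is at most $k|Q|$ barycenter computations, each on matrices of size at most $k\times m$.

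Theorem 9 applies directly to truncated ranked lists. Rankers that put mass on the whole corpus can be sampled.

**Proposition 10 (Rankers with large support).** Replace each $\mu_r$ by the empirical distribution of $n$ independent samples, and call the resulting objective $\hat F$. With probability at least $1-1/N$, all nonempty $S,S'$ of size at most $k$ satisfy
$$\big|F(S)-F(S')-\hat F(S)+\hat F(S')\big|=O\Big(\delta\sqrt{k\ln(BN)/n}\Big).$$

So $m=O(Bk\ln(BN)/\epsilon^2)$ anchors suffice for an additional error of $\epsilon\delta$.

## 4 CONCLUSION

A retrieval objective does not need to resemble a dot product to be indexable. It is enough that it depends stably on distances to a moderate number of points. One index then serves all such objectives, RSWB among them, with the hashing exponents of a single nearest neighbor query.

# APPENDIX

## A LIMITATIONS AND FUTURE DIRECTIONS

The results are asymptotic. The constant $\kappa$ is small, $A$ is large, and we report no experiments. Query time does not include running the base rankers or sampling from them.

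A pool preserves distances to anchors, but not distances between selected items. It also leaves the combinatorial problem on the pool to be solved. Exhaustive search takes $|Q|^k$ evaluations, which is $N^{o(1)}$ if $m,\Lambda$ are polylogarithmic and $kV=o(\log N/\log\log N)$.

The optimality of (1) concerns the list-of-points model and anchors outside the corpus. Better exponents may be possible for a particular objective whose anchors are all corpus points.

## B RELATED WORKS

**Approximate nearest neighbor search** Removing and recentering dense clusters is due to Andoni and Razenshteyn (2015). Andoni et al. (2017) combined it with asymmetric versions of the filters of Becker et al. (2016). Our trees build on that design, and placing nodes use the hash functions of Datar et al. (2004). Those works follow one near neighbor of one point. The new ingredient is Lemma 5. It lets a tree follow an arbitrary item, switching anchors and views, until that item can be replaced for all anchors at once.

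**Aggregate and product queries** Li et al. (2011) give constant-factor methods for sum and maximum aggregates. Indyk (2002) indexes maximum-products of metrics, with a different trade-off between approximation and space. Chubet et al. (2026) study range reporting in intersections of balls from several metrics. A pool is a two-sided version, with multiplicity, of an approximate Pareto set (Papadimitriou and Yannakakis, 2000) for the spatial skyline (Sharifzadeh and Shahabi, 2006). Lemma 6 uses the perceptron argument for covering numbers, as in Zhang (2002).

**Set retrieval** Nair et al. (2026) and Anonymous (2027) index marginal gains through dot products. Jayaram et al. (2026) prove dimension lower bounds for dot-product representations of multi-vector similarity. For sums of squared distances in one view, centroids of small samples (Inaba et al., 1994) are natural probes for an ordinary index. Such probes minimize weighted sums, so they face the obstacle described in Section 3.2.

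## C PROOFS OF ALL TECHNICAL RESULTS

### C.1 CONSTANTS AND BASIC FACTS

Dividing (1) by $c^2$ gives $\sqrt{\rho_q}+\alpha\sqrt{\rho_u}>\sqrt{1-\alpha^2}$ at $\alpha=1-c^{-2}$. By continuity, choose $c_1\in(1,c)$ and $0<\alpha<1-c_1^{-2}$ for which it still holds. Put $\phi=\arccos\alpha$. Choose $\phi_u\in[0,\phi]$ with
$$p_u:=\tan^2\phi_u<\rho_u,\qquad p_q:=(\sin\phi-\cos\phi\tan\phi_u)^2<\rho_q.$$
If $\sqrt{\rho_u}>\tan\phi$, then $\phi_u=\phi$ works. Otherwise take $\tan\phi_u$ slightly below $\sqrt{\rho_u}$. Put $\phi_q=\phi-\phi_u$, $R=1/\cos\phi_u$ and $\theta=R\cos\phi_q$. Then
$$R^2-1=p_u,\qquad R^2-\theta^2=p_q.$$

Choose $\sigma\in(0,1/4]$ with $p_q+7\sigma\le(1-\sigma)\rho_q$ and $p_u+7\sigma\le(1-\sigma)\rho_u$. Choose $\xi>0$ so small that, with $\zeta=\sqrt{2\xi}$,
$$(1-\xi^2)(1-\zeta)(1-\alpha)\ge c_1^{-2},\qquad 1-4\xi\ge c_1^{-1},\qquad 1-9\xi\ge c_1/c,\qquad 8R\zeta\le\sigma.\tag{3}$$
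Finally put $J=1+\lceil2\xi^{-2}\ln(L/\xi)\rceil$ and $K_0=\lceil(2J+R^2+1)/\sigma\rceil$.

Let $H=2kmV\Lambda\ln N\ge2$. By (2), $T\ge N^{1/K}\ge H^{1/(\kappa K_0)}$. Taking $\kappa$ small therefore ensures that
$$H\le T^{\sigma/2}\tag{4}$$
and that $T$ exceeds any prescribed constant. We use the latter without further comment. In particular, $e^{O(\eta)}$ is below any fixed positive power of $T$.

We also use the tail bound $\Pr[Z\ge z]\le e^{-z^2/2}$, for $z>0$ and a centered Gaussian $Z$ of variance at most one.

**The balls are valid** Let $s$ be removed by pivot $t$ in step 3 of a splitting node, and let $e=\|x_s^v-h_v\|\in[0,b_v]$. Its squared distance to the new center is at most $e^2-2\xi^2eb_v+\xi^2b_v^2$. This is convex in $e$, and is at most $(1-\xi^2)b_v^2$ at both endpoints.

**Depth** A view is placed once, with radius $La_v$. Each later ball edge for that view multiplies its radius by $\sqrt{1-\xi^2}\le e^{-\xi^2/2}$, until the radius is at most $\xi a_v$. So a path has at most $JV\le\sigma K/2$ ball edges and at most $K$ level edges.

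**Sparsity** The neighbor relation is symmetric, and the pivots come from a set of at most $n_\ell$ items. An item with more than $n_\ell/T$ neighbors in that set survives with probability at most $(1-1/T)^{T^{1+\sigma}}$. Hence a node is sparse with probability at least $1-Ne^{-T^\sigma}$.

### C.2 ANALYSIS OF ONE NODE

Write $n=n_\ell$.

**Lemma 11.** At a splitting node, fix an active view $v$ and a unit vector $w$. Among pairwise non-neighbors, at most $2/\xi$ items $t$ satisfy $|\langle u_t^v,w\rangle|>\zeta$. If the node is sparse, at most $(2/\xi)n/T$ items of $P'$ satisfy it.

*Proof.* Suppose $j\ge1$ pairwise non-neighbors have $\langle u_t^v,w\rangle>\zeta$. Then
$$2\xi j^2=\zeta^2j^2<\Big\|\sum_tu_t^v\Big\|^2\le j+\xi j^2,$$
so $j<1/\xi$. The same holds for $-w$.

For the second claim, take a maximal set of pairwise non-neighbors among the items in question. It has at most $2/\xi$ members, and every such item is a neighbor of one of them. ∎

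**Proof of Lemma 5, part 1.** Each greedy choice excludes at most $n/T$ items, and $|P'|>T^\sigma n/T$. So there are $\lceil T^\sigma\rceil$ representatives. By Lemma 11, all but $2m/\xi$ of them have $|\langle u_t^v,w\rangle|\le\zeta$ for every anchor in every active view. By (4), at least $k$ remain. Let $t$ be one of them.

Fix an anchor $(v,y)$ in an active view. Put $e_y=\|y-h_v\|$, and $e_i=\|x_i^v-h_v\|$ for $i\in\{s,t\}$. Since $2e_ie_y\le e_i^2+e_y^2$,
$$\|x_i^v-y\|^2=e_i^2+e_y^2-2e_ie_y\langle u_i^v,w\rangle=(e_i^2+e_y^2)(1+\epsilon_i),$$
with $|\epsilon_s|\le\alpha$ and $|\epsilon_t|\le\zeta$.

By step 1, both $e_s^2$ and $e_t^2$ lie in $((1-\xi^2)b_v^2,b_v^2]$. Also $1-|\epsilon|\le1+\epsilon\le(1-|\epsilon|)^{-1}$ for $|\epsilon|<1$. So the ratio of the two squared distances lies between $(1-\xi^2)(1-\zeta)(1-\alpha)$ and its reciprocal. The first condition of (3) finishes the proof. ∎

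**Proof of Lemma 5, part 2.** Take an anchor with $|\langle u_s^v,w\rangle|\ge\alpha$. The query treats $w$ and $-w$ alike, so assume the inner product is positive. The angle between $u_s^v$ and $w$ is then at most $\phi_u+\phi_q$.

Let $E$ be their span. Some point of the arc between them is within angle $\phi_u$ of $u_s^v$ and within angle $\phi_q$ of $w$. Scaling it gives $z\in E$ with
$$\|z\|=R,\qquad\langle z,u_s^v\rangle\ge1,\qquad\langle z,w\rangle\ge\theta.$$

Consider one Gaussian vector $g$, with projection $g_E$ onto $E$. Since $\dim E\le2$, bounding the density from below gives
$$\Pr\big[\|g_E-\eta z\|\le1\big]\ge\tfrac12e^{-(R\eta+1)^2/2}\ge2T^{-R^2-\sigma}.$$
On this event $\langle g,u_s^v\rangle\ge\eta-1$ and $\langle g,w\rangle\ge\theta\eta-1$. So the set for $(g,v)$ contains $s$, and the query enters it unless it is too large to be a child.

Condition on any such $g_E$. Apply Lemma 11 to an orthonormal basis of $E$. For all but $(4/\xi)n/T$ items $t\in P'$, the projection of $u_t^v$ onto $E$ has norm at most $\sqrt2\zeta$. Such an item joins the set only if
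$$\langle g-g_E,u_t^v\rangle\ge\eta-1-\sqrt2\zeta(R\eta+1)\ge(1-2R\zeta)\eta.$$
The vector $g-g_E$ is independent of $g_E$. So this has probability at most $T^{-(1-2R\zeta)^2}\le T^{-1+\sigma/2}$, by (3).

The conditional expected size of the set is thus at most $(4/\xi+T^{\sigma/2})n/T\le n_{\ell+1}/2$. By Markov's inequality, it is a child with conditional probability at least $1/2$. Each $g$ therefore succeeds with probability at least $T^{-R^2-\sigma}$. All $\lceil T^{R^2+2\sigma}\rceil$ of them fail with probability at most $e^{-T^\sigma}$. ∎

**Lemma 12.** At a sparse placing node for view $v$, let $s\in P'$. Suppose an anchor $(v,y)$ has $\|x_s^v-y\|\le a_v$. With probability at least $1-e^{-T^\sigma}$, the query enters a level child containing $s$.

*Proof.* Two points at distance $e$ agree in one hash value with probability $\mathbb E\,(1-\sigma e|Z|/(8a_v))_+$, where $Z$ is standard normal. This is at least $1-\sigma e/(8a_v)$ and at most $8a_v/(\sigma e)$.

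In one table, $x_s^v$ and $y$ therefore share a key with probability at least $(1-\sigma/8)^{2\ln T}\ge T^{-\sigma/2}$. A non-neighbor of $s$ shares its key with probability at most $3^{-\ln T}\le1/T$.

By sparsity, the bucket of $s$ has expected size at most $2n/T$. It exceeds $n_{\ell+1}$ with probability at most $2T^{-\sigma}$. So each table succeeds with probability at least $T^{-\sigma/2}-2T^{-\sigma}\ge T^{-\sigma}$. There are $\lceil T^{2\sigma}\rceil$ independent tables. ∎

### C.3 SIGNATURES

**Proof of Lemma 6.** A signature has one record for each view that contains an anchor. Fix such a view and write $x=x_s^v$. Record the anchor $y_0$ nearest to $x$, and put $e=\|x-y_0\|$. If $e=0$, record that fact and stop.

Otherwise record $\lfloor\log_{1+\xi}e\rfloor$. Put $u=(x-y_0)/e$, and $w_y=(y-y_0)/\|y-y_0\|$ for the other anchors of the view. Start from $z=0$. While some $y$ has $|\langle u-z,w_y\rangle|>\xi$, add $\pm\xi w_y$ to $z$, with the sign of that inner product. Record $y$ and the sign. Each step lowers $\|u-z\|^2$ by more than $\xi^2$, so there are at most $\xi^{-2}$ steps. The total time over all views is $O(dm)$.

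*Counting.* There are at most $m$ choices of $y_0$ and $(2m+1)^{1/\xi^2}$ sequences of steps. For fixed $y_0$, at most one corpus location is at distance less than $\underline d_v/2$. All other distances are at least $\underline d_v/2$ and differ by at most $\Phi\underline d_v$. Their ratios are thus at most $1+2\Phi$, so the rounded logarithm takes $O(\Lambda/\xi)$ values. This gives at most $(2m\Lambda)^A$ records per view, with $A$ depending only on $\xi$.

*Equal records.* Let $x'$ have the same record as $x$. If $e=0$, then $x'=x$. Otherwise write $x'=y_0+e'u'$ with $\|u'\|=1$. Then $|e'-e|\le\xi e$. Both runs end at the same $z$, so $|\langle u-u',w_y\rangle|\le2\xi$ for all $y\ne y_0$.

Put $x''=y_0+eu'$. Every anchor $y$ of the view has $e\le\|x-y\|$, and hence $\|y-y_0\|\le2\|x-y\|$. Therefore
$$\big|\|x''-y\|^2-\|x-y\|^2\big|=2e\,|\langle u-u',y-y_0\rangle|\le8\xi\|x-y\|^2.$$
So the two distances differ by at most $8\xi\|x-y\|$. Since $\|x'-x''\|\le\xi e$, the ratio $\|x'-y\|/\|x-y\|$ lies in $[1-9\xi,1+9\xi]$. By (3), this interval lies in $[c_1/c,\,c/c_1]$. ∎

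### C.4 ANALYSIS OF THE INDEX

**Proof of Theorem 4.** Let $Q_0$ be the set of all representatives collected by the query. We first show that $Q_0$ is a $(c_1,k)$-pool.

*Choosing a tree.* Fix an item $s$. Let $e_v$ be the distance from $x_s^v$ to its nearest anchor in view $v$, or $\infty$ if there is none. Let $a_v$ be the smallest scale that is at least $e_v$, or the largest scale if there is no such scale. Then:

- (a) either $e_v\le a_v$, or $a_v$ is at least the diameter of view $v$;
- (b) either $a_v=\underline d_v$, or $a_v<2e_v$.

Consider the tree for these scales. Suppose $s$ and $t$ lie in a node at which view $v$ is finished. Then $\|x_s^v-x_t^v\|\le2\xi a_v$. By (b), this distance is either zero or at most $4\xi e_v$. By (3), $t$ is a $c_1$-twin of $s$ with respect to all anchors in finished views.

*Following the item.* We walk down from the root through visited nodes that contain $s$.

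At a leaf with $|P|\le k$, the item $s$ is collected. This includes all leaves of level $K$. At any other leaf, all views are finished and $k$ twins of $s$ are collected.

At an internal node, if $s$ lies in a ball child, move there. Otherwise $s\in P'$. Declare failure if the node is not sparse. If it is sparse, there are three cases.

- The node is a placing node for view $v$. Then $a_v$ is less than the diameter, since otherwise the first pivot would have removed every item. By (a), Lemma 12 applies, and we move to the child it provides.
- The node is a splitting node with $|P'|\le n_{\ell+1}$. Move to its level child.
- The node is any other splitting node. If part 1 of Lemma 5 applies, then $k$ collected items are twins of $s$ in both the active and the finished views, and we stop. If part 2 applies, move to the child it provides.

Each node uses fresh randomness, so each step fails with conditional probability at most $(N+1)e^{-T^\sigma}$. There are at most $2K$ steps. Over all $s$, the failure probability is at most $2K_0VN(N+1)e^{-T^\sigma}$. This is at most $1/N$, because (4) gives $T^\sigma\ge T^{\sigma/2}V\ln N$.

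*Thinning.* Let $Q\subseteq Q_0$ be the output. Lemma 6 bounds its size. A discarded item has $k$ distinct $(c/c_1)$-twins in $Q$. An item $s\notin Q_0$ has $k$ distinct $c_1$-twins in $Q_0$. If all are kept, we are done. If one is discarded, its $k$ twins in $Q$ are $c$-twins of $s$. Thus $Q$ is a $(c,k)$-pool.

*Branching.* The following bounds hold at every node, sparse or not, and use (4). A node has at most $V(1+\lceil T^{1+\sigma}\rceil)\le T^2$ ball children, and each item lies in at most one of them. The expected number of level children entered is at most
$$\max\Big\{m\lceil T^{2\sigma}\rceil,\ 2m\lceil T^{R^2+2\sigma}\rceil e^{-(\theta\eta-1)^2/2}\Big\}\le T^{p_q+3\sigma}.$$
The expected number of level children containing a given item is at most
$$\max\Big\{\lceil T^{2\sigma}\rceil,\ V\lceil T^{R^2+2\sigma}\rceil e^{-(\eta-1)^2/2}\Big\}\le T^{p_u+3\sigma}.$$

*Totals.* Classify nodes by the sequence of edge types, ball or level, on their path from the root. There are at most $2^{K+JV+1}\le4^K\le T^{\sigma K}$ sequences. There are $\Lambda^V\le T^{\sigma K}$ trees.

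Fix a tree and a sequence, and multiply the conditional expectations along it. The expected number of visited nodes is at most
$$T^{2JV}\,T^{(p_q+3\sigma)K}\le T^{(p_q+4\sigma)K}.$$
The expected number of nodes containing a given item is at most $T^{(p_u+3\sigma)K}$.

A visit costs $O(dT^{R^2+1})$, including dictionary lookups and the signatures of the node's representatives. Building and storing a node costs $O(dT^{R^2+1})$ per item in it. By the choice of $K_0$, we have $T^{R^2+1}\le T^{\sigma K}$.

The expected query time is therefore $O(dT^{(p_q+7\sigma)K})$. The expected space and build time are $O(dNT^{(p_u+6\sigma)K})$. Since $T^K=N^{1/(1-\sigma)}$, the choice of $\sigma$ gives the stated bounds. ∎

**Proof of Proposition 7.** Let $\mathbf e_{i,a}$, for $i\in[j]$ and $a\in[n]$, be orthonormal. In each view, an item chooses $(a_1,\dots,a_j)\in[n]^j$ and has the vector $j^{-1/2}\sum_i\mathbf e_{i,a_i}$. Include all $n^{jV}$ combinations of choices. Nonzero distances within a view range from $\sqrt{2/j}$ to $\sqrt2$.

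Make every $\mathbf e_{i,a}$ an anchor in every view. For any two distinct items, some anchor is at squared distance $2$ from one and $2-2/\sqrt j$ from the other. Since $1-1/\sqrt j<c^{-2}$, they are not $c$-twins. ∎

### C.5 FUSION AND BARYCENTER GUARANTEES

**Lemma 13.** If $Q$ is a $(c,k)$-pool and $|S|\le k$, there is an injection $S\to Q$ that sends each item to one of its $c$-twins.

*Proof.* Fix the items of $S\cap Q$, and treat the others one at a time. Each has $k$ twins in $Q$, of which at most $k-1$ are already used. ∎

**Proof of Corollary 8.** Apply Lemma 13 to an optimal list with matrix $M$. The image has a matrix $M'\le cM$ entrywise, so $f(M')\le f(cM)\le c^pf(M)$. ∎

**Proof of Theorem 9.** *Part 1.* Relabel the rows of an optimal plan on $S$ by the injection of Lemma 13. Both entropy terms are unchanged. Each transport cost grows by a factor of at most $c$.

*Part 2.* Let $s\notin S$ have the largest gain. Gains are nonnegative, since a plan on $S$ is also a plan on any superset. If $s\in Q$, the claim follows. Otherwise $s$ has a twin $t\in Q\setminus S$, because $|S|<k$.

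Let $\pi^0$ and $\pi^1$ be optimal plans on $S$ and $S\cup\{s\}$. Let $\nu_s$ be the mass of row $s$ in $\pi^1$. Put $\pi=(1-\omega)\pi^0+\omega\pi^1$.

Write $\Psi=\sum_i\psi_i$, where $\psi_i$ collects the terms of row $i$. Each $\psi_i$ is convex. Row $s$ vanishes in $\pi^0$, so direct substitution gives
$$\psi_s(\pi)=\omega\psi_s(\pi^1)+(\lambda+\tau)\,\omega\nu_s\ln\omega=\omega\psi_s(\pi^1)-(c-1)\delta\,\omega\nu_s.$$
Using convexity for the other rows,
$$\Psi(\pi)\le(1-\omega)\Psi(\pi^0)+\omega\Psi(\pi^1)-(c-1)\delta\,\omega\nu_s.$$

Now move row $s$ of $\pi$ to the empty row $t$. The entropy terms do not change. The row has mass $\omega\nu_s$, so the transport cost rises by at most $(c-1)\delta\,\omega\nu_s$. We obtain a plan on $S\cup\{t\}$ of value at most $(1-\omega)\Psi(\pi^0)+\omega\Psi(\pi^1)$. Hence $F(t\mid S)\ge\omega F(s\mid S)$.

*Part 3.* Let $S^*$ be optimal and put $E_i=F_k^*-F(S_i)$. For $i<k$, apply the hypothesis to $S_i$ and $U=S^*\setminus S_i$. By monotonicity, some item of $U$ has gain at least $\gamma E_i/k$. Part 2 then gives $E_{i+1}\le(1-\omega\gamma/k)E_i$. Iterate. ∎

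**Proof of Proposition 10.** We use the VC inequality in the following form (Boucheron et al., 2005). For a class of sets of VC dimension $h$, with probability at least $1-p$, the empirical measure of $n$ independent samples is within $O(\sqrt{(h+\ln(1/p))/n})$ of the true measure on every set of the class.

Fix $S$ with $|S|\le k$, a distribution $\nu$ on $S$, and a ranker $\mu$. Let $\mathcal W(\nu,\mu)$ be the minimum of $\sum\pi[s,y](C[s,y]+\lambda(\ln\pi[s,y]-1))$ over couplings of $\nu$ and $\mu$. Introduce multipliers $f$ for the row constraints, apply the minimax theorem, and minimize each column separately. This gives
$$\mathcal W(\nu,\mu)=-\lambda(\mathrm{Ent}(\mu)+1)+\sup_{f\in\mathbb R^S}\big\{\langle f,\nu\rangle+\mathbb E_{y\sim\mu}\,g_f(y)\big\},$$
where $\mathrm{Ent}$ is Shannon entropy and
$$g_f(y)=-\lambda\ln\sum_{s\in S}e^{(f_s-C[s,y])/\lambda}.$$
For $\lambda=0$, read $g_f(y)=\min_{s\in S}(C[s,y]-f_s)$.

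Since $0\le C\le\delta$, each $g_f$ takes values in an interval of length $\delta$. For $\lambda>0$, its superlevel sets are halfspaces in the features $(e^{-C[s,y]/\lambda})_{s\in S}$. For $\lambda=0$, they are orthants in the features $(C[s,y])_{s\in S}$. Both classes have VC dimension at most $k+1$.

Take a union bound over the $B$ rankers and the at most $N^k$ sets $S$, and integrate over levels. With probability at least $1-1/N$, every expectation $\mathbb E\,g_f$ changes by $O(\delta\sqrt{k\ln(BN)/n})$ under sampling.

This uniform bound survives the supremum over $f$, the average over rankers and the minimum over $\nu$. The terms $\mathrm{Ent}(\mu_r)$ and their empirical versions do not depend on $S$, so they cancel in differences. ∎
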